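\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\begin{document}

\title{A Polynomial-Time Strategy for Two-Way {\em Cache} Memory under Arbitrary Access Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study caches in which every page has two permitted slots, such as the hash-rehash and the two-way skewed-associative caches. We construct a randomized online strategy whose expected number of misses, on every access sequence fixed in advance, is $O(\log^5N)$ times the least possible in the same cache of $N$ slots. It uses polynomially many (in $N$) arithmetic operations per access. For these two organizations no online strategy achieves a factor $o(\log N)$. With three permitted slots, it is NP-hard to approximate the least number of misses within $N^{1-\gamma}$, for any fixed $\gamma>0$.
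\end{abstract}

\maketitle

A computer keeps copies of a few pages of its main memory in a small and fast {\em cache}. An access to a page that is not there is a {\em miss}. The page must then be fetched, and it displaces the occupant of the slot in which it is put. To keep searching cheap, the hardware permits each page only a few slots, often two. Every miss then poses a binary decision, which has to be taken without knowledge of later accesses.

Let the cache have $N\ge2$ slots, initially empty. Each page has two permitted slots, possibly equal, determined by its address. A page changes its slot only by being evicted and fetched again. Majumdar and Radhakrishnan~\cite{MR} compared three organizations of this kind.

\medskip\noindent{\bf Organization A} (hash-rehash): The two slots are read from two separate fields of the address, so every pair of slots belongs to some page.

\medskip\noindent{\bf Organization B} (skewed-associative~\cite{Seznec}): The cache has two equal banks. A page has one slot in each, and every such pair belongs to some page.

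\medskip\noindent{\bf Organization C} (set-associative): The slots form $N/2$ disjoint pairs, and each page is assigned to one of them.

\medskip
They showed that $N$ random accesses fill fractions $0.7616$, $0.7717$ and $0.7293$ of a large cache in the three cases, and they pointed out that designers may need results for other access patterns. Here we allow every access pattern. Let $\OPT$ be the least number of misses with which a sequence can be served in the given cache when it is known beforehand. The {\em competitive ratio}~\cite{ST} of an online strategy is the worst ratio of its expected number of misses to $\OPT$.

For C the ratio is a constant, since the pairs do not interact. For A and B one decision can propagate along a chain of evictions through the whole cache. Online replacement with restricted placement was taken up in Refs.~\cite{BETW,Peserico,MS}. Buchbinder, Chen and Naor~\cite{BCN} obtained the ratio $O(\log^2N)$ by a reduction to matroids, which charges only for changes in the set of cached pages and so makes rearrangement free. When every placement is charged, the ratio $O(N^3)$ follows from Ref.~\cite{Chrobak}. One gets $O(N\log N)$ by cutting the sequence into stretches whose pages fit in the cache together and applying the matching algorithm of Ref.~\cite{GKKV} to each. Refs.~\cite{BDFT,Melt} address a different question, comparing a randomly indexed cache with a smaller fully associative one. We know of no published ratio $o(N)$ for A or B, even with unlimited computation. In this Letter we prove the following.

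\medskip\noindent{\bf Result 1:} {\em For every cache with two permitted slots per page there is a randomized online strategy that makes $O(\log^5N)\,\OPT$ misses in expectation on every access sequence fixed in advance. It uses $N^{O(1)}$ operations per access, however long the sequence is.}

\medskip
All implied constants are absolute. Arithmetic and comparisons on real numbers, rounding, $\exp$, $\ln$ and drawing a uniform random number count as one operation each. We derive Result 1 from a statement about Boolean formulas. A {\em literal} is a variable or its negation.

\medskip\noindent{\bf Result 2:} {\em Satisfiable formulas $\varphi_1,\varphi_2,\ldots$ over a set of $n$ literals are fixed in advance and revealed one at a time. Each is a conjunction of clauses with at most two literals. There is a randomized online algorithm that answers each $\varphi_t$ with a satisfying assignment in $n^{O(1)}$ operations. If some sequence of satisfying assignments $X_1,X_2,\ldots$ changes the values of literals $H$ times in all, the algorithm makes $O(\log^5n)(n+H)$ changes in expectation.}

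\medskip
This includes fully dynamic vertex recoloring with two colors, unit costs and no capacities, for which deterministic algorithms have ratio $\Omega(n)$~\cite{AMPT,RW}. Two simpler results mark the limits of Result 1.

\medskip\noindent{\bf Result 3:} {\em For organizations A and B, with $N$ a power of two, every randomized online strategy has competitive ratio $\Omega(\log N)$.}

\medskip\noindent{\bf Result 4:} {\em For caches with three equal banks and one permitted slot per page in each bank, it is NP-hard to approximate $\OPT$ within $N^{1-\gamma}$, for any fixed $\gamma\in(0,1)$.}

\medskip
Our algorithm keeps a forecast of the unknown assignments $X_t$ and follows it lazily on many length scales. The recent $O(\log^2k)$ bound for the $k$-server problem~\cite{kserver} also follows an unknown optimum, with lazily refreshed estimates paid for by affine potentials. There the forecast is a conditional distribution under a known law of the input, and the law is removed by a minimax argument. Our forecast is only a point of a metric polytope, as in the linear relaxations of offline clause deletion~\cite{KPRT}. It is chosen by forecast hedging~\cite{VTS,FH}, carried out with online gradient descent~\cite{Zinkevich}. This is what makes the running time polynomial.

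We begin with the elementary arguments. Consider a schedule that may write a page into a permitted slot at any time, at unit cost. On each miss, put the page where this schedule holds it. Between two fetches of a page into the same slot, the schedule has held another page there, so it has written the first one again. Hence the cost of any such schedule is an upper bound on $\OPT$.

To deduce Result 1 from Result 2, cut the accesses into rounds. Round $k\ge1$ is the longest stretch after round $k-1$ with at most $c_k=\min(2^k,2N)$ distinct pages. A completed round shows that $\OPT\ge c_k$. If $c_k=2N$, it contains at least $N$ misses of the optimal schedule. Since $c_{k+1}\le2c_k$, we get $\sum_kc_k=O(\OPT)$.

In round $k$ we start the algorithm of Result 2 afresh, with variables $y_{e,i}$ for $1\le e\le c_k$ and $i=1,2$. The variable $y_{e,i}$ says that the $e$-th distinct page of the round is in its $i$-th slot. The formula for an access to page $e$ contains $y_{e,1}\vee y_{e,2}$. It also contains $\bar y_{f,i}\vee\bar y_{g,j}$ whenever $f\ne g$ have appeared in the round and the two slots concerned coincide. The optimal schedule gives satisfying assignments, with the variables of pages not yet seen set to false. These change $O(c_k+\OPT_k)$ times, where $\OPT_k$ counts the optimal misses in the round.

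On a miss we put page $e$ in a slot $i$ for which the algorithm makes $y_{e,i}$ true. Between two such fetches in a round the page was evicted, and at that moment $y_{e,i}$ was false. So the misses in the round exceed the algorithm's changes by at most $2c_k$. Summing over the rounds gives Result 1.

Result 3 is an adaptation of the merging argument familiar from online matching~\cite{GKKV}. For A, call the two halves of the cache its banks. A {\em path} is a list of $L$ distinct slots, alternately in the two banks and with both ends in the first, together with one page for each consecutive pair. When its $L-1$ pages are all present, exactly one of its slots, the {\em gap}, holds none of them. Shifting the gap by $s$ places takes at least $s$ misses on these pages.

Start with $N/2$ paths of one slot each. In every stage, pair up the paths and choose one end of each at random. Join the two chosen ends through an unused slot of the second bank, and access the pages of the new path cyclically $N$ times. Either there are $N$ misses, or all these pages are present at some moment. In the second case record the gap at the first such moment.

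Consider a join of two paths of length $L$. If gaps are recorded for both and for their union, one of the two new pages occupies a chosen end, so the gap of that half has moved there. With probability at least $1/4$, both chosen ends are at least $(L-1)/2$ places from the recorded gaps. If one of the three records is missing, we count the $N$ misses instead. Each join thus accounts for at least $(L-1)/8$ expected misses, and no miss is counted more than three times. The total is $\Omega(N\log N)$. The final path fits in the cache, so $\OPT\le N$, and Result 3 follows.

The proof of Result 2 needs more work. Let $V$ be the set of literals, and fix the assignments $X_t$, with $X_0=X_1$. By adding dummy variables we may assume that $n$ exceeds a suitable constant. Put
\begin{equation}
P=n^6,\qquad \ell=\ln P,\qquad h=\frac1{100\ell},\qquad \epsilon=n^{-5},\qquad r_j=\frac{2^{j-J}}{4\ell}\quad(0\le j\le J+1),
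\end{equation}
where $J$ is the least integer for which $r_0\le n^{-3}$. Then $J\le\ell$ and $r_0>n^{-3}/2$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the $\ell_1$ norm.

An {\em anchor} is a name for a bit that the algorithm does not know, namely the value that $X_t$ gave to some literal at the time $t$ when the anchor was created. There is also a permanent anchor $o$ for the constant $0$. Given a set $\A$ of anchors, a {\em forecast} is a pseudometric $d$ on $\A\cup V$ with values in $[0,1]$ and with $d(v,\bar v)=1$ for all $v\in V$. We write
\begin{equation}
q(u,v)=\tfrac12\,[\,d(u,v)+d(u,o)-d(v,o)\,].
\end{equation}
A clause $\bar u\vee v$ is {\em safe} if $q(u,v)$ and $q(\bar v,\bar u)$ are at most $r_0$. (A clause with one literal is written $v\vee v$.) A forecast {\em admits} a formula if both numbers vanish for each of its clauses.

The {\em true forecast} $d^*$ at time $t$ gives distance $1$ to unequal bits and $0$ to equal bits, with the literals evaluated by $X_t$. For $d^*$, the number $q(u,v)$ is $1$ if $u$ is true and $v$ is false, and $0$ otherwise. Hence $d^*$ admits $\varphi_t$.

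The state of the algorithm consists of a set $\A$ of at most $P$ anchors, a forecast $d$, an anchor $z_v$ for each literal $v$, and an {\em estimate} $T_i(b,c,a)\in[-1,1]$ for all $a,b,c\in\A$ and $1\le i\le J+1$. They satisfy
\begin{equation}
d(v,z_v)\le r_0,\qquad \bigl|T_i(b,c,a)-[\,d(b,a)-d(c,a)\,]\bigr|\le hr_i .
\label{inv}
\end{equation}
To {\em copy} $v$ means to create a new anchor with the same distances as $v$, to make it $z_v$, and to give the estimates that involve it their exact values. Initially we take any forecast on $\{o\}\cup V$ and copy every literal.

\medskip\noindent{\bf The strategy:} If all clauses of $\varphi_t$ are safe, change nothing. Otherwise choose a forecast $d'$ that admits $\varphi_t$, by a lottery described below, and make the following {\em update}. Replace $d$ by $d'$. Reset to its exact value each estimate that violates Eq.~(\ref{inv}), and then copy each literal that violates it. If $|\A|>P-n$ before the update, {\em restart} instead: replace $d$ by $d'$, discard all anchors except $o$, and copy every literal. The assignment is obtained from the state by a rounding, also described below.

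\medskip
We first extract from the state some quantities that vary slowly. For a literal $v$ we define probability distributions $K_0,\ldots,K_{J+1}$ on $\A$. The first is concentrated on $z=z_v$ and the last on $o$. With independent anchors $b_k$ of law $K_k$, put recursively
\begin{align}
D_j(a)&=\E\Bigl[\,\sum_{i=1}^{j-1}T_i(b_{i-1},b_i,a)+T_j(b_{j-1},a,a)\Bigr] &&(1\le j\le J+1),\label{D}\\
K_j(a)&\propto e^{-D_j(a)/r_j} &&(1\le j\le J).
\end{align}
Let $F(v)=D_{J+1}(o)$. We write $K_j^v$ when the literal has to be shown.

If the estimates were exact, Eq.~(\ref{D}) would telescope to $d(z,a)$, whatever the distributions $K_1,K_2,\ldots$ were. Therefore $|D_j(a)-d(z,a)|\le2hr_j$. For $1\le j\le J$ it follows that $K_j$ is pointwise within a factor $e^{4h}$ of the Boltzmann distribution
\begin{equation}
\pi_j(a)=e^{-d(z,a)/r_j}/Z_j ,
\end{equation}
where $Z_j\ge1$ because $z\in\A$. Suppose next that Eq.~(\ref{D}) is evaluated with the same estimates but another list $\tilde K_i$, starting at $\tilde z$. The error in $T_i$ contributes at most $hr_i(\|K_{i-1}-\tilde K_{i-1}\|+\|K_i-\tilde K_i\|)$ to the difference, without the second term when $i=j$. Hence
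\begin{equation}
|D_j(a)-\tilde D_j(a)|\le d(z,\tilde z)+S,\qquad S=3h\sum_{i=0}^Jr_i\|K_i-\tilde K_i\| .
\label{basic}
\end{equation}

Apply this to the lists of two literals $u$ and $v$, and put $\delta=d(z_u,z_v)\le d(u,v)+2r_0$. Changing the exponents of a Boltzmann distribution by at most $s$ changes its logarithm pointwise by at most $2s$, and the distribution by at most $2s$ in norm. (Differentiate along the segment between the two sets of exponents.) Thus $r_j\|K_j^u-K_j^v\|\le2(\delta+S)$ for $1\le j\le J$. This gives $S\le6hr_0+6hJ(\delta+S)$, so $S\le(r_0+\delta)/15$. We conclude that
\begin{align}
F(u)-F(v)+\frac{r_J}{e}\max_a\Bigl|\ln\frac{K_J^u(a)}{K_J^v(a)}\Bigr|
&\le d(u,o)-d(v,o)+2r_0+S+\frac2e(\delta+S)\nonumber\\
&\le2q(u,v)+4r_0 .
\label{smooth}
\end{align}
This inequality will make the rounding satisfy the safe clauses.

We next bound the effect of an update that is not a restart. New quantities carry primes, and old distributions vanish on new anchors. The {\em movement} of the update is
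\begin{equation}
m=\sum_{v}m_v,\qquad m_v=|F'(v)-F(v)|+r_J\|K_J'^{\,v}-K_J^v\| .
\end{equation}
Fix $v$ and let $\mu=d'(z,z')$. If $v$ is copied then $\mu>r_0$, and otherwise $\mu=0$. With the $b_k$ drawn from the old laws $K_k$, put
\begin{equation}
A_{ij}=\E\,\bigl|(T_i'-T_i)(b_{i-1},b_i,b_j)\bigr|,\qquad A_j=\sum_{i=1}^jA_{ij},\qquad I_j=\sum_a\pi_j(a)\ln\frac{\pi_j(a)}{\pi_j'(a)},
\end{equation}
with $I_{J+1}=0$. Let $S$ now compare the old and new lists of $v$. In Eq.~(\ref{D}) change first the estimates and then the list, using Eq.~(\ref{basic}) in the new state. We get
\begin{equation}
\sum_aK_j(a)\,|D_j'(a)-D_j(a)|\le A_j+\mu+S\qquad(1\le j\le J+1).
\label{dD}
\end{equation}

For $j\le J$, let $B$ be the set of anchors with $\pi_j'(a)>2\pi_j(a)$. It contains the new anchors. Relative entropy dominates squared Hellinger distance, so $I_j\ge\sum_a(\sqrt{\pi_j'(a)}-\sqrt{\pi_j(a)})^2\ge\pi_j'(B)/12$. Outside $B$ we have $K_j'\le3K_j$.

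On the old anchors write $K_j'=K_je^{y-c}$, where $y=(D_j-D_j')/r_j$ and $c$ is a constant. Jensen's inequality gives $c\ge\sum_aK_j(a)y(a)$. Also $K_j'-K_j\le K_j'\,(y-c)$. Therefore
\[
\|K_j'-K_j\|=2\sum_a\bigl(K_j'(a)-K_j(a)\bigr)_+\le2K_j'(B)+12\sum_aK_j(a)|y(a)| ,
\]
and Eq.~(\ref{dD}) yields
\begin{equation}
r_j\|K_j'-K_j\|\le30r_jI_j+12(A_j+\mu+S).
\label{dK}
\end{equation}
Insert this, together with $r_0\|K_0'-K_0\|\le2\mu$, in the definition of $S$. The coefficient of $S$ on the right is $36hJ\le0.36$, so $S\le C\mu+C\ell^{-1}\sum_{j\le J}(A_j+r_jI_j)$. Now use Eq.~(\ref{dD}) for $j=J+1$ and Eq.~(\ref{dK}) for $j=J$. The outcome is
\begin{equation}
m_v\le C\mu+C\sum_{j=1}^{J+1}w_j\,(A_j+r_jI_j),
\label{move}
\end{equation}
where $w_J=w_{J+1}=1$ and $w_j=1/\ell$ for $j<J$. Note that $\sum_jw_j\le3$.

To pay for the movement we attach to each state a {\em credit} $\Phi(x)$, an affine function of a variable forecast $x$. By identifying a new anchor with the literal that it copies, we regard the credits $\Phi$ and $\Phi'$ before and after an update as functions of the same $x$. We shall arrange that every update, with any $d'$ admitting $\varphi_t$, satisfies
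\begin{equation}
\Phi'(d')-\Phi(d')\ge m+2\epsilon .
\label{gain}
\end{equation}
The increase of a part of the credit at $x=d'$ will be called its {\em gain}. We keep $v$ fixed and continue to exclude restarts.

The terms $r_jI_j$ are paid for by
\[
\Phi_j(x)=r_j\Ent(\pi_j)-\sum_a\pi_j(a)\,x(z,a)\qquad(1\le j\le J),
\]
where $\Ent$ is the Shannon entropy. We set $\Phi_{J+1}=0$. At $x=d'$, replacing $z$ by $z'$ loses at most $\mu$, and then replacing $\pi_j$ by $\pi_j'$ gains exactly $r_jI_j$. So the gain of $\Phi_j$ is at least $r_jI_j-\mu$.

For the terms $A_{ij}$, with $1\le i\le j\le J+1$, let $\rho_i=20\ell r_i$ and define the convex function
\[
\psi_i(f)=\begin{cases}(f/\rho_i)^2,&|f|\le\rho_i,\\ 2|f|/\rho_i-1,&|f|>\rho_i.\end{cases}
\]
For a triple $(b_{i-1},b_i,b_j)$ with estimate $T=T_i(b_{i-1},b_i,b_j)$, put
\[
f(x)=x(b_{i-1},b_j)-x(b_i,b_j),\qquad \tau(x)=\psi_i(T)+\psi_i'(T)\,[f(x)-T],
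\]
where $\psi_i'$ is the derivative. By Eq.~(\ref{inv}),
\begin{equation}
\psi_i(f(d))-1\le\tau(d)\le\psi_i(f(d)).
\label{tangent}
\end{equation}
As before $b_0=z$ and $b_{J+1}=o$, so the free indices form the set $U=\{i-1,i,j\}\cap\{1,\ldots,J\}$. Define
\begin{equation}
\Phi_{ij}(x)=r_i\Ent(p)+r_i\,\E_p\Bigl[\tau(x)-\sum_{k\in U}\frac{x(z,b_k)}{r_k}\Bigr],
\end{equation}
where $p$ is the law of $(b_k)_{k\in U}$ that maximizes this expression at $x=d$. Thus $p\propto e^{\tau(d)}\pi$, with $\pi=\prod_{k\in U}\pi_k$.

We claim that $p\ge e^{-2}\pi$. By Eq.~(\ref{tangent}) and the triangle inequality,
\[
-1\le\tau(d)\le2\,[\,d(z,b_{i-1})+d(z,b_i)\,]/\rho_i .
\]
For a free index $k\le i$ we have $\E_{\pi_k}e^{d(z,b_k)/r_k}\le P$. Jensen's inequality then gives $\E_{\pi_k}e^{2d(z,b_k)/\rho_i}\le P^{2r_k/\rho_i}\le e^{1/10}$. The corresponding factor is $1$ for $k=0$, and at most $e^{1/5}$ for $k=i=J+1$. Hence $\E_\pi e^{\tau(d)}\le e$, which proves the claim.

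We now follow $\Phi_{ij}(d')$ through the update in three steps. First the estimates are reset, with $p$ and $z$ held fixed. A reset replaces a tangent of $\psi_i$ by its value, so it cannot decrease $\tau(d')$. If $|T|\le\rho_i/2$, a reset by $\Delta>hr_i$ increases $\tau(d')$ by at least $\Delta hr_i/\rho_i^2$. Indeed, in either direction the increase is a convex function of $\Delta$ that equals $(\Delta/\rho_i)^2$ for $\Delta\le hr_i$.

The condition $|T|\le\rho_i/2$ holds when $b_{i-1}$ and $b_i$ are within old distance $4\ell r_i$ of $z$. Under $\pi$ this fails with probability at most $2P^{-3}$. If $R_{ij}\ge0$ is the gain in this first step, the comparisons between $K_k$, $\pi_k$ and $p$ therefore give
\begin{equation}
A_{ij}\le C\ell^3R_{ij}+CP^{-3}.
\label{pay}
\end{equation}

In the second step $z$ is replaced by $z'$. The sum over $U$ loses at most $4\mu$. If $i=1$ and $z'\ne z$, the triple changes too. By Eq.~(\ref{tangent}) in the new state, this loses at most $r_1(2\mu/\rho_1+1)\le3\mu$. In the third step $p$ is replaced by the new maximizer, which loses nothing. So the gain of $\Phi_{ij}$ is at least $R_{ij}-7\mu$.

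The full credit is
\begin{equation}
\Phi(x)=\sum_{v\in V}\Bigl[C_1\sum_{j=1}^{J+1}w_j\Bigl(\Phi_j^v(x)+\ell^3\sum_{i=1}^j\Phi_{ij}^v(x)\Bigr)-\Lambda\,x(v,z_v)\Bigr]
+\frac1n\sum_{q(u,v)>r_0}\bigl[q_x(u,v)-r_0\bigr]-r_0|\A| .
\label{credit}
\end{equation}
Here $\Lambda=C_2\ell^4$, and $q$ and $q_x$ are computed from $d$ and $x$ respectively. In each $\Phi_j$ and $\Phi_{ij}$, the absolute values of the coefficients, including the constant term, add up to $O(1)$. For $\Phi$ without its last term they therefore add up to $O(\Lambda n)$.

The term $-\Lambda x(v,z_v)$ gains $\Lambda\mu$. Choose $C_1$ and then $C_2$ large enough. By Eqs.~(\ref{move}) and (\ref{pay}), the bracket belonging to $v$ then gains at least $m_v+\mu-C\ell P^{-3}$. The spare $\mu$ covers the loss $r_0$ in the last term when $v$ is copied.

In the middle sum of Eq.~(\ref{credit}), each pair ends with the value $(q'(u,v)-r_0)_+$, so no pair loses. The update was caused by a pair with $q>r_0$ and $q'=0$, which contributes a gain $r_0/n\ge2\epsilon+Cn\ell P^{-3}$. This proves Eq.~(\ref{gain}) except for restarts. In a restart $m\le3n$, the last term gains at least $r_0(P-2n-1)\ge n^3/3$, and the others lose $O(\Lambda n)$. So Eq.~(\ref{gain}) holds in that case too.

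Eq.~(\ref{gain}) says that the credit grows at the forecast we have chosen. The lottery makes it grow, on average, at the true forecast. Let $Q$ be the polytope of forecasts that admit $\varphi_t$. It contains $d^*$ and has Euclidean diameter at most $2P$. For $x\in Q$, let $g(x)$ be the gradient of the affine function $\Phi'-\Phi$ that would result from an update with $d'=x$. We can compute $g(x)$ by trying this update, and its Euclidean length is $O(\Lambda n)\le n^2$. It need not depend continuously on $x$.

Put $s=\epsilon/n^4$, $\zeta=\epsilon s/(12P)$ and $M=8P^2n^4/\epsilon^2$. Start from any $x_1\in Q$. To get $x_{k+1}$, round $x_k-sg(x_k)$ to a rational vector within Euclidean distance $\zeta$, and take the nearest point of $Q$. Projection on $Q$ does not increase the distance to $d^*$, so in the Euclidean norm
\[
|x_{k+1}-d^*|^2\le|x_k-d^*|^2-2s\,g(x_k)\cdot(x_k-d^*)+s^2n^4+6P\zeta .
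\]
Summing over $k$ gives
\begin{equation}
\frac1M\sum_{k=1}^Mg(x_k)\cdot(x_k-d^*)\le\frac{2P^2}{sM}+\frac{sn^4}2+\frac{3P\zeta}s=\epsilon .
\label{hedge}
\end{equation}
The lottery draws $d'$ uniformly from $x_1,\ldots,x_M$.

Given the past, $d^*$ is fixed. Since $(\Phi'-\Phi)(d^*)=(\Phi'-\Phi)(d')-g(d')\cdot(d'-d^*)$, Eqs.~(\ref{gain}) and (\ref{hedge}) show that an update increases $\Phi(d^*)$ by at least $\E\,m+\epsilon$ in conditional expectation. When $X_t$ changes a literal, the anchors keep their bits, so $\Phi(d^*)$ changes by at most $\Lambda+2$. Finally, $\Phi(d^*)$ starts above $-C\Lambda n$ and never exceeds $C\Lambda n$. Hence
\begin{equation}
\E\sum_{\rm updates}(m+\epsilon)\le C\ell^4(n+H).
\label{total}
\end{equation}

It remains to round the state to an assignment. The rounding has its own random numbers and does not affect the states, so we condition on the whole sequence of states. It consists of $n$ independent {\em trials}, and uses exponential clocks as in Refs.~\cite{BNS,MPX}. A trial draws a threshold $\theta$ uniformly from $(0,r_J/20)$, once and for all. It also gives each anchor $a$, at its creation, an independent exponential variable $\eta_a$ of mean $1$. Put
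\begin{equation}
\xi(v)=\exp\Bigl[-\min_a\frac{\eta_a}{K_J^v(a)}\Bigr],\qquad Y(v)=F(v)+r_J\,\xi(v).
\end{equation}
The function $\exp(-e^y)$ has slope at most $1/e$ in absolute value. Hence Eq.~(\ref{smooth}) gives $Y(u)-Y(v)\le6r_0$ whenever $q(u,v)\le r_0$.

The variable $\xi(v)$ is uniform on $(0,1)$. Across an update, $\Pr[\max(\xi,\xi')\le y]=y^{1+\sigma}$, where $\sigma=\|K_J'-K_J\|/2$. Thus $\E|\xi'-\xi|=\sigma/(2+\sigma)$, and so $\E\|Y'-Y\|\le m$.

To remove the error $6r_0$, let $G$ minimize
\[
\tfrac12\sum_v[G(v)-Y(v)]^2+3r_0\sum_{\{u,v\}}|G(u)-G(v)| .
\]
The condition for a minimum is $Y(u)=G(u)+3r_0\sum_{w\ne u}\chi(u,w)$, where $\chi$ is antisymmetric, $|\chi|\le1$, and $\chi(u,w)=1$ if $G(u)>G(w)$. This has three consequences.

(i) $|G(v)-Y(v)|\le3nr_0$ for all $v$.

(ii) If $G(u)>G(v)$, then $\chi(u,w)\ge\chi(v,w)$ for all other $w$, so $Y(u)-Y(v)>6r_0$. Thus $q(u,v)\le r_0$ implies $G(u)\le G(v)$.

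(iii) $\|G'-G\|\le\|Y'-Y\|$. To see this, sum the condition over the set where $G'>G$. Terms inside the set cancel, and $\chi'(u,w)\ge\chi(u,w)$ for $u$ inside and $w$ outside. So the sum of $G'-G$ over the set is at most that of $Y'-Y$. The set where $G'<G$ is treated in the same way.

Let $W(v)=G(v)-G(\bar v)$. The trial gives $v$ the digit $+1$ if $W(v)>\theta$, the digit $-1$ if $W(v)<-\theta$, and $0$ otherwise. We make $v$ true if its first nonzero digit among the $n$ trials is $+1$, and false if it is $-1$. Opposite literals get opposite values. For a safe clause $\bar u\vee v$, property (ii) gives $W(u)\le W(v)$ in every trial, so $v$ is true if $u$ is. Thus all safe clauses are satisfied, provided every literal has a nonzero digit.

A given digit is zero with probability at most $1/2$. Indeed, by (i), a zero digit confines $\xi(v)-\xi(\bar v)$ to a fixed interval of length $1/5$. Let $\A_v$ be the set of anchors with $d(v,a)<1/2$. These anchors are at distance more than $1/2$ from $\bar v$. So $K_J^v$ gives the complement of $\A_v$, and $K_J^{\bar v}$ gives $\A_v$, a mass of at most $e^{4h}Pe^{-(1/2-r_0)/r_J}\le0.01$.

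The minimum defining $\xi(v)$ is attained at $a$ with probability $K_J^v(a)$. Except with probability $0.02$, we may therefore restrict the minima for $v$ and $\bar v$ to $\A_v$ and its complement respectively. The restricted variables are independent, and the first has distribution function $y^\beta$ with $0.99\le\beta\le1$. The probability of a zero digit is thus at most $5^{-0.99}+0.02<1/2$.

In one trial, the expected number of digits changed by an update is at most $(20/r_J)\,\E\|W'-W\|\le160\ell m$. Suppose that $v$ has a value both before and after the update, and that the two differ. Then for some $k$ its $k$-th digit changes while its first $k-1$ new digits are zero. The trials are independent, so the expected number of such literals is at most $\sum_k2^{1-k}\,160\ell m\le320\ell m$.

With probability at most $n2^{-n}$, some literal has no nonzero digit in a given state. We then use, until the next update, any assignment that satisfies all safe clauses. One exists because the rounding succeeds with positive probability, and a 2-SAT algorithm finds it. This adds at most $2n^22^{-n}\le\epsilon$ expected changes per update. By Eq.~(\ref{total}), the expected total number of changes is $O(\ell^5)(n+H)$.

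As for the running time, the state and all the sums above have size $n^{O(1)}$, and $M=n^{O(1)}$. The polytope $Q$ has polynomially many constraints with small integer coefficients, and the vectors to be projected need $O(\log n)$ bits per coordinate. Each projection is therefore a rational convex quadratic program, which can be solved exactly in polynomial time~\cite{KTK}. By (ii), $G$ is ordered like $Y$, so it is found by sorting and isotonic regression. This completes the proof of Result 2.

Finally we turn to three banks. Exact optimization was known to be NP-hard for several nonstandard caches~\cite{BWTE}. Our argument uses long paths as variables that are expensive to change, an idea found in the hardness proof for multistage matching~\cite{GTW}. Take a formula with $k$ variables and $c$ clauses, each on three distinct variables. Let $L\ge6$ be a multiple of $3$, and let $N=kL+3$.

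Reserve one slot in each bank, and introduce three pages that are permitted exactly these slots. Give each variable a row of $L$ slots that runs cyclically through the banks. Each consecutive pair in a row gets a page, whose third slot is the reserved one in the remaining bank. Call all these pages {\em basic}. When they are all present, the reserved slots are taken and each row has exactly one gap.

Each clause also gets a page. For $i=1,2,3$, its slot in bank $i$ lies in the row of its $i$-th variable. It is among the last three slots of the row if the literal is positive, and among the first three otherwise. To {\em present} a clause, access its page and all basic pages cyclically $L$ times. The access sequence consists of $L$ passes, each of which presents every clause.

If the formula is satisfiable, keep each gap at the end of its row given by a satisfying assignment. A presentation then needs at most three writes, so $\OPT\le(k+3c+1)L$.

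Suppose instead that it is unsatisfiable, and consider a pass with fewer than $L$ misses. Each presentation then has a cycle without a miss, during which the page of the clause occupies a gap. In some row the gap must be used in this way at both ends, since otherwise the ends used would give a satisfying assignment. That takes at least $L-5$ misses. Hence $\OPT\ge L(L-5)$. For $L$ about $(k+c)^{3/\gamma}$ and large formulas, the two bounds differ by a factor greater than $N^{1-\gamma}$. This proves Result 4.

To summarize, a cache with two slots per page can be managed online, in polynomial time and without extra slots, within an expected factor $O(\log^5N)$ of its own optimum on every access sequence fixed in advance. With a third slot, a comparable approximation is NP-hard even when the sequence is known.

The polynomial in our running time has a high degree, and the strategy is not meant for hardware as it stands. We have also counted only misses, and not the time needed to probe a second slot. It remains open whether a simple rule has a polylogarithmic ratio, and where between $\log N$ and $\log^5N$ the best ratio lies.

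\end{document}
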